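# Sums of squares and the size of subspace intersections of second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friberg's subspace reduction algorithm rewrites a hyperplane intersection of a cone in $\mathbb R^n$ as a linear image of a cone of dimension $r\le n$. This paper considers products of second-order cones of dimension at least three, cut by a hyperplane whose normal has each block interior to its cone or to the negative of it. The least $r$ over all symmetric cones is determined, up to an absolute constant, in terms of Hurwitz's real sums-of-squares function $p*q$. It can be of order $n^3$ and is always $O(n^4/\log^2 n)$. The proof extracts a sums-of-squares formula from any semidefinite representation. It also shows that the smallest linear matrix inequality for $\|x\|+\|y\|\le t$, with $x,y\in\mathbb R^d$ and no auxiliary variables, has order $d*d+O(d)$.

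*Keywords:* Subspace intersection; second-order cones; linear matrix inequalities; Hurwitz problem.

## 1. Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone, and suppose that the equations of

$$\inf\{c^Tx : Ax=b,\ x\in\mathcal K\}\tag{P}$$

imply $z^Tx=0$. The algorithm of Friberg [3] then replaces $\mathcal K$ by $\mathcal K\cap z^\perp$, whether or not this is a face. For the result to be usable, [3, Definition 1] asks for a representation

$$\mathcal K\cap z^\perp=H\hat{\mathcal K},\qquad H\in\mathbb R^{n\times r},\tag{1}$$

with $r\le n$ and with $\hat{\mathcal K}$ in a given class, taken here to be the symmetric cones. Such representations are constructed in [3] for a single second-order cone. Cartesian products are left open, with the remark that the definition probably has to be weakened.

This paper measures how far the bound on $r$ must be weakened. It treats products of second-order cones and certificates $z$ with each block in its cone or in the negative of it. These differ from facial reduction certificates only in the signs of their blocks.

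The answer involves the least number $p*q$ of real bilinear forms $f_l$ in an identity

$$(u_1^2+\dots+u_p^2)(v_1^2+\dots+v_q^2)=\sum_l f_l(u,v)^2 .$$

Finding this number is the Hurwitz problem [12]. Suppose that the cones have dimensions $p_i+2\ge3$, that all blocks of $z$ are interior up to sign, and that both signs occur. Theorem 3 shows that the least $r$ in (1) lies between $1/8$ and $10$ times

$$\sum (p_i*p_j)^2,$$

where the sum is over pairs of blocks of opposite sign. One equation can therefore force $r=\Omega(n^3)$. For $\gamma\ge3$, the bound $r=O(n^\gamma)$ suffices for all certificates treated here if and only if $n*n=O(n^{\gamma/2})$.

By duality, these are results on linear matrix inequalities (LMIs) without auxiliary variables. For the ball in $\mathbb R^d$, Kummer [6] used the theory of sums of squares to prove a lower bound of $d/2$ on the order, and Li and Shu [7] obtained the optimal bound. For $\|x\|+\|y\|\le t$ with $x,y\in\mathbb R^d$, the tensor sums of [9, 10] give order $d^2$, while the degree of the boundary is only four. Theorem 2 places the least order within $O(d)$ of $d*d$. It is thus $o(d^2)$, and a superlinear lower bound for it is equivalent to one for the Hurwitz problem. For $d=2,\dots,9$ the least orders are

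$$4,\ 7,\ 8,\ 13,\ 14,\ 15,\ 16,\ 25.$$

For two cones with one boundary block and one interior block, an exact formula is obtained in all dimensions.

Sums-of-squares formulas have long been used to build homogeneous cones and their matrix descriptions [13, 1]. Clifford algebras give lower bounds when the determinant of the LMI must be a power of a quadratic [8]. The lower bounds below assume neither homogeneity nor anything about the determinant.

## 2. Preliminaries

The cones to be represented are closed, convex and pointed. Norms are Euclidean, and $H^T$ denotes the adjoint of a linear map $H$. For $p\ge1$, the second-order cone $\mathcal Q^{p+2}=\{(t,x)\in\mathbb R\times\mathbb R^{p+1}:\|x\|\le t\}$ is identified with

$$\mathcal R_p=\{(\alpha,\beta,\xi)\in\mathbb R_+^2\times\mathbb R^p:\alpha\beta\ge\|\xi\|^2\}$$

through $t=\alpha+\beta$ and $x=(\alpha-\beta,2\xi)$. Up to an automorphism, a nonzero functional in $\mathcal R_p^*$ equals $\alpha$ if it is on the boundary, and $\alpha+\beta$ if it is interior.

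The cone of real positive semidefinite matrices of order $N$ is $\mathbb S^N_+$. Its faces are the sets $U\mathbb S^k_+U^T$, where $U$ has orthonormal columns. Every homogeneous quadratic map on $\mathbb R^N$ has the form $h(\phi)=H(\phi\phi^T)$. The finite sums of values of $h$ form the cone $H\mathbb S^N_+$, which $h$ is said to *generate*.

A symmetric cone is the cone of squares of a Euclidean Jordan algebra with product $\circ$ and unit $e$. The following facts are standard [2].

- The cone is self-dual and homogeneous, and $\langle a\circ b,c\rangle=\langle b,a\circ c\rangle$. Orthogonal elements $a,b$ of the cone satisfy $a\circ b=0$.
- Each face is a symmetric cone in its span. The orthogonal projection onto this span maps the cone onto the face.
- The determinant is homogeneous of degree equal to the rank. The eigenvalues of $a$ are the roots of $\det(\lambda e-a)$, and $\lambda e-a$ is in the cone exactly when $\lambda\ge\lambda_{\max}(a)$.
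- The cone is a product of irreducible cones. Those of rank at least four are the positive semidefinite Hermitian cones over $\mathbb R$, $\mathbb C$ and $\mathbb H$.

A bilinear map $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^s$ is *normed* if $\|f(u,v)\|=\|u\|\|v\|$. Thus $p*q$ is the least $s$ admitting a normed map. Polarization gives

$$f(u,v)^Tf(w,v)=\|v\|^2\,u^Tw,\tag{2}$$

and likewise in the second argument. The function $p*q$ is symmetric, and is nondecreasing and subadditive in each argument. It satisfies $\max(p,q)\le p*q\le pq$.

Two classical theorems are needed [12]. The Hurwitz–Radon theorem states that $p*q=q$ if and only if $p\le\rho(q)$. Here $\rho(q)=8a+2^b$ when $q$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$. Since $2l\le\rho(2^l)\le2^l$, subadditivity gives

$$p*p=O(p^2/\log p).\tag{3}$$

Hopf's theorem [4] states that $p*q\le s$ forces $\binom sj$ to be even for $s-p<j<q$. If $2^l$ divides $q$ and $p\le2^l$, then $\binom{p+q-1}{q}$ is odd. Hence

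$$p*(q+1)\ge p+q\qquad\text{if }2^l\mid q\text{ and }p\le2^l.\tag{4}$$

## 3. Representation sizes

Two measures of size are used. The first is the one bounded in [3], and the second is easier to compute.

**Definition 1.** *For a cone $\mathcal C$, let $r(\mathcal C)$ be the least dimension of a symmetric cone of which $\mathcal C$ is a linear image. Let $\nu(\mathcal C)$ be the least $N$ such that $\mathcal C$ is a linear image of $\mathbb S^N_+$. Either value is $\infty$ if there is no such representation.*

A standard facial reduction argument normalizes these representations.

**Proposition 1.** *Let $\hat{\mathcal K}$ be symmetric and $c\in\operatorname{int}\mathcal C^*$. Then $\mathcal C=H\hat{\mathcal K}$ if and only if $\mathcal C^*=\{s:H^Ts\in\hat{\mathcal K}\}$. In that case $\mathcal C=H\mathcal F$, where $\mathcal F$ is the face of $\hat{\mathcal K}$ with $H^Tc$ in its relative interior.*

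*Proof.* The first equation implies the second by taking duals. Assume the second. For any $s$ and small $\epsilon>0$, both points $H^T(c\pm\epsilon s)$ lie in $\hat{\mathcal K}$, and hence in $\mathcal F$. So the range of $H^T$ lies in $\operatorname{span}\mathcal F$. It follows that $H$ factors through the orthogonal projection onto this span, and $H\hat{\mathcal K}=H\mathcal F$.

The set $\{Z\in\mathcal F:\langle H^Tc,Z\rangle=1\}$ is a compact base of $\mathcal F$, and its image avoids the origin. Thus $H\mathcal F$ is closed. Its dual is $\mathcal C^*$, so it equals $\mathcal C$. □

In particular, $\nu(\mathcal C)$ is the least order of a real symmetric LMI describing $\mathcal C^*$. Moreover, $H^Tc$ is interior in any representation attaining $r(\mathcal C)$ or $\nu(\mathcal C)$. By homogeneity one may then assume $H^Tc=e$.

Next, an intersection of a product is reduced to intersections of pairs. Let $\mathcal C_l$ be cones indexed by the disjoint union of nonempty sets $I_+$ and $I_-$, and let $c_l\in\mathcal C_l^*$. Put

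$$\mathcal J=\Big\{x\in\prod_l\mathcal C_l:\ \sum_{i\in I_+}c_i^Tx_i=\sum_{j\in I_-}c_j^Tx_j\Big\}.$$

For $i\in I_+$ and $j\in I_-$, let $\mathcal J_{ij}$ consist of the points of $\mathcal J$ that vanish outside blocks $i$ and $j$.

**Proposition 2.** *It holds that $r(\mathcal J)\le\sum_{i,j}r(\mathcal J_{ij})$, with equality if $c_l\in\operatorname{int}\mathcal C_l^*$ for all $l$.*

*Proof. Upper bound:* It suffices to show $\mathcal J=\sum_{i,j}\mathcal J_{ij}$. Given $x\in\mathcal J$, put $a_l=c_l^Tx_l\ge0$ and $\sigma=\sum_{I_+}a_i=\sum_{I_-}a_j$. If $\sigma>0$, the points of $\mathcal J_{ij}$ with blocks $a_jx_i/\sigma$ and $a_ix_j/\sigma$ sum to $x$. If $\sigma=0$, each block of $x$, padded with zeros, lies in some $\mathcal J_{ij}$.

*Lower bound:* Let $\mathcal J=H\hat{\mathcal K}$ attain $r(\mathcal J)$. Let $P_l\in\hat{\mathcal K}$ be the image under $H^T$ of the functional $x\mapsto c_l^Tx_l$. Since $\sigma$ is positive on $\mathcal J\setminus\{0\}$, one may assume

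$$\sum_{i\in I_+}P_i=\sum_{j\in I_-}P_j=e.$$

The preimage of $\mathcal J_{ij}$ in $\hat{\mathcal K}$ is the face

$$\mathcal F_{ij}=\{Z\in\hat{\mathcal K}:\langle P_l,Z\rangle=0\text{ for all }l\ne i,j\},$$

so $\dim\mathcal F_{ij}\ge r(\mathcal J_{ij})$. Take $Z\in\mathcal F_{ij}$ and $Z'\in\mathcal F_{i'j'}$ with $i\ne i'$. Then $(e-P_i)\circ Z=0$ and $P_i\circ Z'=0$, whence

$$\langle Z,Z'\rangle=\langle P_i\circ Z,Z'\rangle=\langle Z,P_i\circ Z'\rangle=0.$$

The same argument applies if $j\ne j'$. The faces are therefore mutually orthogonal, and their dimensions sum to at most $r(\mathcal J)$. □

## 4. Products with one second-order factor

Let $\mathcal C$ be any cone, $c\in\mathcal C^*\setminus\mathcal C^\perp$ and $p\ge1$. For $\varepsilon\in\{0,1\}$, define

$$\mathcal J_\varepsilon=\{(\alpha,\beta,\xi,y)\in\mathcal R_p\times\mathcal C:\ \alpha+\varepsilon\beta=c^Ty\}.$$

The values $\varepsilon=0$ and $\varepsilon=1$ correspond to a boundary block and an interior block on $\mathcal R_p$.

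The lower bound has two ingredients. Over a typical extreme ray of $\mathcal R_p$ lies a whole copy of $\mathcal C$, which forces a certain matrix to have a large kernel. The motion of this kernel with the ray then defines a normed map. The expansion used for the second step is familiar from second-order optimality conditions in semidefinite programming [11].

**Proposition 3.** *Suppose $\mathcal J_\varepsilon=H\mathbb S^N_+$. Then there is a representation $\mathcal C=G\mathbb S^k_+$ with*

$$N\ge k+p*\operatorname{rank}(G^Tc).$$

*Proof.* For $w\in\mathbb R^p$, the functional

$$\ell_w=\|w\|^2\alpha-2w^T\xi+\beta$$

is nonnegative on $\mathcal R_p$ and vanishes there exactly on the ray through $(1,\|w\|^2,w)$. Its image under $H^T$ is a positive semidefinite matrix

$$M(w)=\|w\|^2T-2X(w)+S,$$

where $X$ is linear and $T\succeq0$ is the image of the functional $\alpha$. Choose $w_0$ to maximize the rank of $M(w_0)$. Let $(U,V)$ be an orthogonal matrix such that the $k$ columns of $U$ span $\ker M(w_0)$.

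*The kernel represents $\mathcal C$:* The preimage in $\mathbb S_+^N$ of the face $\mathcal J_\varepsilon\cap\ker\ell_{w_0}$ is $U\mathbb S^k_+U^T$. This face consists of the points

$$\big(\alpha\,(1,\|w_0\|^2,w_0),\ y\big),\qquad y\in\mathcal C,\quad \alpha=\frac{c^Ty}{1+\varepsilon\|w_0\|^2}.$$

Let $G(Z)$ be the $y$-component of $H(UZU^T)$. Then $G\mathbb S^k_+=\mathcal C$ and

$$G^Tc=(1+\varepsilon\|w_0\|^2)\,U^TTU.$$

Write $j$ for the rank of this matrix. It is positive because $c\notin\mathcal C^\perp$.

*The complement carries a normed map:* For $w\in\mathbb R^p$ and $\tau\in\mathbb R$, expand

$$M_\tau:=M(w_0+\tau w)=M_0+\tau D(w)+\tau^2\|w\|^2T,$$

where $D(w)=2(w_0^Tw)T-2X(w)$ is linear in $w$. For small $\tau$, the block $V^TM_\tau V$ is invertible of order $N-k$. The choice of $w_0$ gives $\operatorname{rank}M_\tau\le N-k$. Hence the Schur complement of this block vanishes:

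$$U^TM_\tau U=(V^TM_\tau U)^T(V^TM_\tau V)^{-1}(V^TM_\tau U).$$

As $M_0U=0$, comparison of the coefficients of $\tau^2$ yields

$$\|w\|^2\,U^TTU=F(w)^TF(w),\qquad F(w):=(V^TM_0V)^{-1/2}V^TD(w)U.$$

Choose $W\in\mathbb R^{k\times j}$ with $W^TU^TTUW=\mathrm I$. Then $(w,v)\mapsto F(w)Wv$ is a normed bilinear map $\mathbb R^p\times\mathbb R^j\to\mathbb R^{N-k}$. Thus $N-k\ge p*j$. □

For a boundary block the argument can be reversed.

**Proposition 4.** *If $\mathcal C=G\mathbb S^k_+$, then $\nu(\mathcal J_0)\le k+p*\operatorname{rank}(G^Tc)$.*

*Proof.* Write $G^Tc=P^TP$ with $P\in\mathbb R^{j\times k}$, where $j\ge1$ is the rank. Let $f:\mathbb R^p\times\mathbb R^j\to\mathbb R^s$ be normed, with $s=p*j$. Define a quadratic map on $\mathbb R^k\times\mathbb R^s$ by

$$h(\phi,\psi)=\big(\|P\phi\|^2,\ \|\psi\|^2,\ \xi,\ G(\phi\phi^T)\big),\qquad \xi^Tw=\psi^Tf(w,P\phi)\ \text{ for all }w.$$

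Since $\|\xi\|\le\|\psi\|\|P\phi\|$ and $c^TG(\phi\phi^T)=\|P\phi\|^2$, the values of $h$ lie in $\mathcal J_0$.

Conversely, take $(\alpha,\beta,\xi,y)\in\mathcal J_0$. Write $y=\sum_iG(\phi_i\phi_i^T)$, so that $\alpha=\sum_i\|P\phi_i\|^2$. Write also $\xi=\alpha u$, with $u=0$ if $\alpha=0$. By (2),

$$\sum_ih\big(\phi_i,f(u,P\phi_i)\big)=(\alpha,\alpha\|u\|^2,\xi,y).$$

Adding $h(0,\psi)$ with $\|\psi\|^2=\beta-\alpha\|u\|^2\ge0$ gives the required point. □

**Theorem 1.** *Suppose $\mathcal C\ne\{0\}$, $k=\nu(\mathcal C)<\infty$ and $c\in\operatorname{int}\mathcal C^*$. Then*

1. $\nu(\mathcal J_0)=k+p*k$*;*
2. $\nu(\mathcal J_1)\ge k+p*k$*.*

*Proof.* By Proposition 1, every representation $\mathcal C=G\mathbb S^{k'}_+$ satisfies $k'\ge\operatorname{rank}(G^Tc)\ge k$. Proposition 3 and monotonicity give both lower bounds. Proposition 4 with $k'=k$ gives the upper bound. □

The case $\mathcal C=\mathbb R_+$ reads $\nu(\mathcal Q^{p+2})=p+1$, which recovers the optimal LMI size of the ball [7].

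## 5. Products of two second-order cones

Two interior blocks of opposite sign lead, up to isomorphism, to the cone over a product of balls,

$$\mathcal B_{p,q}=\{(t,x,y)\in\mathbb R\times\mathbb R^{p+1}\times\mathbb R^{q+1}:\ \|x\|\le t,\ \|y\|\le t\}.$$

Its dual is $\{(t,x,y):\|x\|+\|y\|\le t\}$. Its extreme rays pass through the points $(1,u,v)$ with $\|u\|=\|v\|=1$.

Suppose a quadratic map $h$ takes its values in $\mathcal B_{p,q}$, and its $t$-component is the squared norm of its argument. Then $h$ generates a closed cone, whose base is the convex hull of the image of the unit sphere. To show that this cone is $\mathcal B_{p,q}$, it therefore suffices that $h$ reaches a dense set of extreme rays.

**Theorem 2.** *Let $p,q\ge1$, and let $z^1\in\mathcal Q^{p+2}$ and $z^2\in\mathcal Q^{q+2}$ be nonzero. Put $\mathcal J=(\mathcal Q^{p+2}\times\mathcal Q^{q+2})\cap(z^1,-z^2)^\perp$. Then*

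1. $\nu(\mathcal J)=p+q+1$, *if $z^1$ and $z^2$ are on the boundary;*
2. $\nu(\mathcal J)=q+1+p*(q+1)$, *if $z^1$ is on the boundary and $z^2$ is interior;*
3. $q+1+p*(q+1)\le\nu(\mathcal J)\le p+q+1+p*q$, *if both are interior.*

*Proof.* Statement 2 and the lower bound of statement 3 are Theorem 1 with $\mathcal C=\mathcal Q^{q+2}$ and $k=q+1$.

In statement 1, Proposition 3 gives $\nu(\mathcal J)\ge q+1+p*1$. Equality follows from Proposition 4, since $(\tau,b)\mapsto(\tau^2,\|b\|^2,\tau b)$ generates $\mathcal R_q$ and its first component has rank one.

For the remaining bound, write $\mathcal J\cong\mathcal B_{p,q}$ as the set of $(\alpha,\beta,\xi,\alpha',\beta',\xi')\in\mathcal R_p\times\mathcal R_q$ with $\alpha+\beta=\alpha'+\beta'$. Let $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^s$ be normed, with $s=p*q$. Define a quadratic map of $(\tau,a,b,g)\in\mathbb R\times\mathbb R^p\times\mathbb R^q\times\mathbb R^s$ by

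$$\begin{aligned}
\alpha&=\tau^2+\|b\|^2,&\beta&=\|a\|^2+\|g\|^2,&\xi^Tw&=\tau a^Tw+g^Tf(w,b),\\
\alpha'&=\tau^2+\|a\|^2,&\beta'&=\|b\|^2+\|g\|^2,&\xi'^Tw'&=\tau b^Tw'+g^Tf(a,w').
\end{aligned}$$

Both $\alpha+\beta$ and $\alpha'+\beta'$ equal the squared norm of the argument. By Cauchy–Schwarz,

$$\|\xi\|\le|\tau|\|a\|+\|b\|\|g\|\le\sqrt{\alpha\beta},$$

and likewise $\|\xi'\|\le\sqrt{\alpha'\beta'}$. So the values lie in $\mathcal J$. By (2), the value at $(1,a,b,f(a,b))$ is

$$\Big((1+\|b\|^2)\,(1,\|a\|^2,a),\ \ (1+\|a\|^2)\,(1,\|b\|^2,b)\Big).$$

These points span a dense set of extreme rays, so the map generates $\mathcal J$. □

Subadditivity gives $q+1+p*(q+1)\ge(p+1)*(q+1)$. Hence, for $d\ge2$, the least order of an LMI for $\|x\|+\|y\|\le t$ on $\mathbb R^d\times\mathbb R^d$ lies between $d*d$ and $d*d+2d-1$. The lower bound of statement 3 is attained in the following cases.

**Corollary 1.**

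1. *If $1\le p\le\rho(q)$, then $\nu(\mathcal B_{p,q})=p+2q+1$.*
2. *For $d=2,\dots,9$, the values of $\nu(\mathcal B_{d-1,d-1})$ are $4,7,8,13,14,15,16,25$.*

*Proof.* In statement 1 one has $p*q=q$, and (4) gives $p*(q+1)\ge p+q$. The two bounds of Theorem 2-(3) therefore agree. The choice $p=q=8$ settles $d=9$.

For $2\le d\le8$, let $s$ be the least of $2,4,8$ with $s\ge d$. Since $1*2=2$, and (4) gives $2*3\ge4$ and $4*5\ge8$, monotonicity shows $(d-1)*d\ge s$. Theorem 2-(3) then gives the lower bound $d+s$.

To attain it, regard $\mathbb R^d$ as a subspace of $\mathbb R^s=\mathbb C$, $\mathbb H$ or $\mathbb O$. Define a quadratic map of $(\phi,\psi)\in\mathbb R^d\times\mathbb R^s$ by

$$t=\|\phi\|^2+\|\psi\|^2,\qquad x^Tw=2\langle\psi,w\bar\phi\rangle,\qquad y^Tw=2\langle\psi,\phi\bar w\rangle\qquad(w\in\mathbb R^d).$$

Then $\|x\|,\|y\|\le2\|\phi\|\|\psi\|\le t$. Given unit vectors $u\ne-v$, take $\phi=u+v$ and $\psi=1+u\bar v$. As $\psi=u\bar\phi=\phi\bar v$, the value of the map is $2\|\phi\|^2(1,u,v)$ by (2). These points span a dense set of extreme rays. □

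A general symmetric cone can be much smaller than a real semidefinite cone with the same image, as a single second-order cone shows. For $\mathcal B_{p,q}$, however, the saving is at most a constant factor.

**Proposition 5.** *Let $p,q\ge1$ and $\nu=\nu(\mathcal B_{p,q})$. Then*

$$\nu(\nu-2)/8\le r(\mathcal B_{p,q})\le\nu(\nu+1)/2.$$

*Proof.* The upper bound is the dimension of $\mathbb S^\nu_+$. For the lower bound, take a representation of least dimension, with irreducible factors $\mathcal K_1,\dots,\mathcal K_m$. Write $H^T=(L_1,\dots,L_m)$ and assume $H^T(1,0,0)=e$. Proposition 1 gives

$$\|x\|+\|y\|=\max_i\lambda_{\max}\big(-L_i(0,x,y)\big).\tag{5}$$

*One factor suffices:* By (5), the product of the functions $\det L_i(\|x\|+\|y\|,x,y)$ is identically zero. Each is real analytic on $\{x\ne0,\ y\ne0\}$, which is connected because $p,q\ge1$. So one of them, with index $i$ say, vanishes on this set, and by continuity everywhere. Thus $\|x\|+\|y\|$ is always an eigenvalue of $-L_i(0,x,y)$, and by (5) it is the largest. Hence $\mathcal B_{p,q}^*=L_i^{-1}(\mathcal K_i)$, and Proposition 1 gives $\mathcal B_{p,q}=L_i^T\mathcal K_i$.

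*This factor is a matrix cone:* Fix unit vectors $u$ and $v$. The nonzero polynomial $\det L_i(t,au,bv)$ vanishes when $t=|a|+|b|$. It is therefore divisible by the four linear forms $t\pm a\pm b$, and $\mathcal K_i$ has rank at least four. So $\mathcal K_i$ is a Hermitian cone of some order $N$ over an algebra of real dimension $\delta\in\{1,2,4\}$.

This cone is generated by the quadratic map $\phi\mapsto\phi\phi^*$ on $\mathbb R^{\delta N}$, whence $\delta N\ge\nu$. Its dimension is

$$N+\frac{\delta N(N-1)}2=\frac{\delta N(\delta N+2-\delta)}{2\delta}\ge\frac{\nu(\nu-2)}8.\qquad\square$$

## 6. Products of many second-order cones

Let $\mathcal K=\prod_l\mathcal Q^{p_l+2}\subseteq\mathbb R^n$ with all $p_l\ge1$. Call $z=(z^l)_l$ *blockwise signed* if $z^l\in\pm\mathcal Q^{p_l+2}$ for every $l$. Let $I_+$ and $I_-$ index the nonzero blocks of each sign, and put

$$\Sigma=\sum_{i\in I_+}\sum_{j\in I_-}(p_i*p_j)^2.$$

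**Theorem 3.** *Suppose $z$ is blockwise signed.*

1. *It holds that $r(\mathcal K\cap z^\perp)\le n+10\,\Sigma$.*
2. *If $z^l\in\pm\operatorname{int}\mathcal Q^{p_l+2}$ for every $l$, and both signs occur, then*
$$\Sigma/8\le r(\mathcal K\cap z^\perp)\le10\,\Sigma.$$

*Proof.* If $I_+$ or $I_-$ is empty, then $\mathcal K\cap z^\perp$ is a face of $\mathcal K$ and statement 1 holds. Otherwise, the factors with $z^l=0$ split off and contribute at most $n$, and Proposition 2 applies to the rest.

Put $s=p_i*p_j$. In all three cases of Theorem 2, subadditivity gives $\nu(\mathcal J_{ij})\le p_i+p_j+1+s\le4s$. Hence $r(\mathcal J_{ij})\le2s(4s+1)\le10s^2$, which proves both upper bounds.

In statement 2, Theorem 2-(3) gives $\nu(\mathcal J_{ij})\ge s+2$. So $r(\mathcal J_{ij})\ge s^2/8$ by Proposition 5, and these bounds add by Proposition 2. □

Let $R(n)$ be the largest value of $r(\mathcal K\cap z^\perp)$ over all such products of dimension at most $n$ and all blockwise signed $z$. This is the smallest replacement for the bound $r\le n$ of [3] that admits all these certificates.

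**Corollary 2.**

1. *$R(n)=\Omega(n^3)$ and $R(n)=O(n^4/\log^2n)$.*
2. *For $\gamma\ge3$, one has $R(n)=O(n^\gamma)$ if and only if $n*n=O(n^{\gamma/2})$.*

*Proof. Lower bounds:* Take $\mathcal K=\mathcal Q^{p+2}\times(\mathcal Q^3)^m$ with $p=\lfloor n/2\rfloor-2$ and $m=\lfloor n/6\rfloor$. Equate the radius $t$ of the first cone to the sum of the other radii. Then $\Sigma=mp^2$, so $R(n)=\Omega(n^3)$.

Taking instead two copies of $\mathcal Q^{p+2}$ with equal radii gives $R(n)\ge(p*p)^2/8$. For large $n$ one has $n\le3p$, and hence $n*n\le9(p*p)$. Thus $R(n)=\Omega((n*n)^2)$, which proves necessity in statement 2.

*Upper bounds:* Let $\mu=\max_{1\le a\le n}(a*a)^2/a^3$. For $a\le b\le n$, subadditivity gives $a*b\le2(b/a)(a*a)$, and so $(a*b)^2\le4\mu ab^2$. Summing over pairs,

$$\Sigma\le4\mu\Big(\sum_lp_l\Big)\Big(\sum_lp_l^2\Big)\le4\mu n^3.$$

By (3), $\mu=O(n/\log^2n)$. If $a*a=O(a^{\gamma/2})$ with $\gamma\ge3$, then $\mu=O(n^{\gamma-3})$. Theorem 3-(1) completes the proof. □

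### 6.1. Repeated intersections

Since the cone $\mathcal C$ of Theorem 1 is arbitrary, the theorem can be applied along a run of the algorithm. Equating the radii of $m$ copies of $\mathcal Q^{p+2}$ takes $m-1$ steps and produces

$$\mathcal E_m=\{(t,x_1,\dots,x_m):\ x_i\in\mathbb R^{p+1},\ \|x_i\|\le t\text{ for all }i\}.$$

The dual cone is given by $\sum_i\|x_i\|\le t$. For norms in the plane, tensor sums give an LMI of order $2^m$ [9]. The next dimension can now be settled exactly.

**Corollary 3.** *For $p,m\ge1$ it holds that $\nu(\mathcal E_m)\ge2^{m-1}(p+1)$. If $p=2$, then $\nu(\mathcal E_m)=2^{m+1}-1$.*

*Proof.* Put $\nu_m=\nu(\mathcal E_m)$. Theorem 1 gives $\nu_1=p+1$ and $\nu_{m+1}\ge\nu_m+p*\nu_m\ge2\nu_m$. For $p=2$, (4) gives $2*(2^{m+1}-1)\ge2^{m+1}$, so $\nu_m\ge2^{m+1}-1$ by induction.

For the upper bound, identify $\mathcal Q^4$ with the complex positive semidefinite matrices of order two, with $t$ as the trace. Send $\phi\in(\mathbb C^2)^{\otimes m}$ to the $m$ partial traces of $\phi\phi^*$ onto single factors. The values lie in $\mathcal E_m$, and product vectors reach every extreme ray. Multiplying $\phi$ by a phase does not change its value, so its first coordinate may be taken real. This leaves $2^{m+1}-1$ real variables. □

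## 7. Final comments

Allowing the blocks of a facial reduction certificate to differ in sign raises the worst-case dimension in (1) from at most $n$ to $\Omega(n^3)$, whichever symmetric cone is used. This cost comes from eliminating the equation $z^Tx=0$, and is avoided if the equation is kept as a constraint. The results concern the primal condition of [3] only, and certificates with a block outside $\pm\mathcal Q^{p_l+2}$ have not been treated.

The growth of $R(n)$ between the bounds of Corollary 2-(1) is not determined here. By Corollary 2-(2), improving either exponent is equivalent to a corresponding bound for the real Hurwitz problem, for which no superlinear lower bound seems to be known. Hrubeš [5] has constructed identities with $O(n^{1.62})$ squares using complex coefficients. The same bound with real coefficients would give $R(n)=O(n^{3.24})$.
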